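\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gauss}{\mathcal N}
\newcommand{\Dir}{\mathcal E}
\title{A Sharp Speed Limit for Gradient-Free Transformed Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A learned bijection lets a sampler designed for a Gaussian reference run on a
general target. We determine how fast the gradient-free latent random walk
(preconditioned Crank--Nicolson) can mix when the map is inexact. Let $d$ be
the dimension and $H$ the Kullback--Leibler divergence of the target from the
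law generated by the map. For every target, every bijection and every step
size in $(0,1]$, the spectral gap is at most
$(c_*+o(1))/\{d(1-e^{-2H/d})\}$ as $d,H\to\infty$ at any relative rate, where
$c_*\approx0.663$. No smoothness, convexity or product structure is assumed.
For every smooth positive target, some diffeomorphism attains the bound
asymptotically. For large $H\le d$, the best gap of elliptical slice sampling
has order $1/H$ per step and $1/(H\log H)$ per target evaluation. In the same
range, unless the gap of the random walk is below $H^{-5/4}$, its plug-in
Poisson control variates leave a total asymptotic variance of order at least
$dH$ in the latent mean. We also show that Gaussian random-walk Metropolis has
gap at most $(c_*+o(1))/d$ on every density, with a sharp constant.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

The efficiency of a reversible Markov chain Monte Carlo (MCMC) method is
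controlled by its spectral gap. The relaxation time is $1/\Gap$, and the
supremum of the integrated autocorrelation time over test functions is
$2/\Gap-1$. One way to enlarge the gap is to learn a bijection $T$ that pushes
$\rho=\gauss(0,I_d)$ to a law $\hat\pi_T$ close to the target $\pi$, and to
run a chain adapted to $\rho$ in the latent space.

Liu, Titsias and Dellaportas \cite{LTD} show that this construction also
supplies control variates. When $\hat\pi_T=\pi$, their latent random walk
with step size $\gamma\in(0,1]$ has gap $\gamma$, whatever the map. When the
importance weights of the map lie in $[m,M]$, they prove geometric ergodicity
through a drift inequality whose rate is proportional to $m/M$. This ratio is
at most $e^{-H}$, where
\[
H=\KL(\pi\,\|\,\hat\pi_T).
\]
Importance sampling also costs about $e^H$ draws \cite{CD}. They recommend a
latent chain once the weights become too uneven, which raises the question of
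how far below $e^H$ a chain can bring this cost. The weights depend only on
$\hat\pi_T$, whereas the chain also depends on how $T$ arranges them in the
latent space. A favorable arrangement might make a large $H$ harmless.

We find the best that any arrangement can do. Put
\begin{equation}
D(d,H)=d\,(1-e^{-2H/d}),\qquad
c_*=\max_{\ell>0}\ell^2\,\Phi(-\ell/2)\approx0.663,
\label{eq:D}
\end{equation}
where $\Phi$ is the standard normal distribution function. For any smooth
positive target, the largest gap of the latent random walk, over all maps with
divergence at least $H$ and all $\gamma\in(0,1]$, is
\[
\frac{c_*+o(1)}{D(d,H)}\qquad\text{as }d,H\to\infty
\]
(Theorems~\ref{thm:limit} and~\ref{thm:sharp}). The upper bound holds for
arbitrary targets. The least relaxation time is thus about $3.02\,H$ when
$1\ll H\ll d$, and it saturates at about $1.51\,d$. The constant $c_*$ is the
one behind the $0.234$ rule for product targets \cite{RGG}. Here it bounds the
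performance on all targets.

Sections~\ref{sec:background} and~\ref{sec:related} describe the samplers and
earlier results. Section~\ref{sec:main} states the limit and its attainment,
then treats ordinary random-walk Metropolis (RWM) and, for $H\le d$,
elliptical slice sampling and control variates. Section~\ref{sec:practical}
discusses consequences and scope. All proofs are in Appendix~\ref{app:proofs}.

\section{BACKGROUND}
\label{sec:background}

\subsection{Transformed targets}

Let $T$ be a bijection on $\R^d$ with $T$ and $T^{-1}$ measurable. Write
$\pi_z$ for the law of $T^{-1}(X)$ when $X\sim\pi$. We assume $\pi_z\ll\rho$
and set $w=d\pi_z/d\rho$, so that $H=\E_{\pi_z}\log w$. For a stationary
$\pi_z$-reversible chain $\{Z_t\}$, define
\[
\Dir(f)=\tfrac12\E\{f(Z_1)-f(Z_0)\}^2,\qquad
\Gap=\inf_{0<\Var_{\pi_z}(f)<\infty}\frac{\Dir(f)}{\Var_{\pi_z}(f)}.
\]
The chain $\{T(Z_t)\}$ has the same gap, so we work in the latent space. We
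write $V$ for the trace of the covariance of $\pi_z$, which is finite when $H$
is. The function $D$ of \eqref{eq:D} is increasing and concave in $H$, and
\[
(1-e^{-1})\min\{d,2H\}\le D(d,H)\le\min\{d,2H\}.
\]
Hence $D\to\infty$ exactly when both $d$ and $H$ tend to infinity.

\subsection{Gradient-free samplers}

We use the names of \cite{LTD}. TGI-RWM makes the preconditioned
Crank--Nicolson (pCN) proposal \cite{CRSW}
\begin{equation}
z'=\beta z+s\xi,\qquad \xi\sim\rho,\quad\beta=1-\gamma,\quad s^2=1-\beta^2,
\label{eq:pcn}
\end{equation}
and accepts it with probability $\alpha=\min\{1,w(z')/w(z)\}$. Its stationary
acceptance rate is denoted by $a$.

Transport elliptical slice sampling (TESS) \cite{MAM,CN} draws $\xi\sim\rho$
and a uniform $U$ on $(0,1)$. It tests angles $\vartheta$ until
$w(z\cos\vartheta+\xi\sin\vartheta)>Uw(z)$, and moves to that point. The first
angle is uniform on the circle. Each later one is uniform on the arc around
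zero that contains no rejected angle. For TESS we assume that $w$ is lower
semicontinuous, so that the slices are open and the shrinkage terminates and
is reversible \cite{HTR}. Neither sampler is mixed with the optional
independence steps of \cite{LTD}.

\section{RELATED WORK}
\label{sec:related}

The closest result that holds for arbitrary targets is due to Caracciolo,
Pelissetto and Sokal \cite{CPS}. They observed that $\log w$ changes by $O(1)$
in a Metropolis step, which gives $\Gap\le4e^{-2}/\Var_{\pi_z}(\log w)$. This
can be stronger than our bound when the log weights are widely spread. It
gives nothing when they are nearly constant under the target, as for a
Gaussian conditioned on a rare event. We use their idea to reduce the problem
to concentrated log weights.

Optimal scaling theory computes the efficiency of RWM on product targets
\cite{RGG}, on elliptically symmetric targets \cite{SR}, and on smooth targets
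with limited dependence \cite{YRR}. Upper bounds on the gap of RWM are known
for Gaussian targets \cite{HSV} and for smooth strongly log-concave targets
\cite{ALPW}. Maximized over the step size, the latter bound has order
$\kappa\log(d)/d$, where $\kappa$ is the condition number.
Theorem~\ref{thm:rwm} removes the assumptions, the condition number and the
logarithm, and gives the best constant. Brown and Jones \cite{BJ} bound
convergence rates through acceptance probabilities, which are then estimated
for particular models.

In the other direction, conditions for a positive gap or geometric ergodicity
are given in \cite{HSV,ALPW,KR} for pCN and in \cite{NRS} for elliptical slice
sampling. We know of no earlier sharp bound on either gap in terms of $H$.

Our tools include the rearrangement inequalities of Baernstein and Taylor
\cite{BT}, Borell \cite{Bor} and Riesz \cite{LL}. The form of $D$ is suggested
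by Stam's inequality \cite{Stam}, equivalently the dimensional logarithmic
Sobolev inequality, which implies
$(V/d)\,\E_{\pi_z}\|\nabla\log w\|^2\ge D(d,H)$ for regular $w$.
Proposition~\ref{prop:accept} is a counterpart for steps of finite size and
measurable $w$.

\section{SPEED LIMITS FOR TRANSFORMED SAMPLERS}
\label{sec:main}

\subsection{From the Weights to the Spectral Gap}

We first bound the acceptance rate using only the law of the weights and the
total variance $V$. Let
\[
\chi(h)=\E_{\pi_z}\min\{1,e^h/w\},
\]
which is small when $\log w$ is well above $h$ on most of the target.

\begin{proposition}
\label{prop:accept}
For every $\epsilon>0$ there is $D_0$ such that, if $D(d,h)\ge D_0$, then for
every $w$ and every $\gamma\in(0,1]$,
\[
a\le\chi(h)+\frac1{D(d,h)}
\Big\{(2c_*\beta^2+\epsilon)\frac{V}{ds^2}+\epsilon\Big\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:accept}. On each sphere about the origin we
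replace the level sets of $w$ by caps. This can only raise $a$ and lower $V$,
and it leaves a problem in two variables. In those variables the proposal
descends the large-deviation rate function of $\rho$. By reversibility, at
least half of the accepted moves do not descend, and such moves are rare.

\begin{theorem}
\label{thm:limit}
For every $\epsilon>0$ there is $D_0$ such that, for every dimension, target
and bijection with $D(d,H)\ge D_0$, and every $\gamma\in(0,1]$, TGI-RWM
satisfies
\[
\Gap\le\frac{c_*+\epsilon}{d\,(1-e^{-2H/d})}.
\]
\end{theorem}

See Appendix~\ref{app:limit} for the proof. Concentration of the weights is
not assumed, because a chain whose log weights are not concentrated is slower
still.

\subsection{Maps That Attain the Limit}

Let $\ell_*\approx2.38$ be the maximizer in \eqref{eq:D}.

\begin{theorem}
\label{thm:sharp}
Take any sequence of pairs $(d,h)$ with $d,h\to\infty$, and any targets on
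$\R^d$ with smooth positive densities. There are diffeomorphisms $T$ with
bounded weights, and step sizes $\gamma\in(0,1]$, such that eventually
$h\le H\le(1+o(1))h$ and TGI-RWM has
\[
\Gap=\frac{c_*+o(1)}{D(d,h)},\qquad a\to2\Phi(-\ell_*/2)\approx0.234 .
\]
\end{theorem}

The maps of Appendix~\ref{app:sharp} concentrate $\pi_z$ on a thin tube around
the rim of a spherical cap. The chain equilibrates across the tube in a
bounded number of steps and diffuses along it at the largest speed that
Proposition~\ref{prop:accept} allows.

The value $c_*/d$ reached for $H\gg d$ is also the limit for ordinary RWM
(Appendix~\ref{app:rwm}).

\begin{theorem}
\label{thm:rwm}
The supremum of the gap of RWM with proposal $\gauss(z,\Sigma)$, over all
densities on $\R^d$ and all fixed positive definite $\Sigma$, is
$(c_*+o(1))/d$ as $d\to\infty$.
\end{theorem}

In particular, no transport map makes latent RWM \cite{PM} faster than this.

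\subsection{Elliptical Slice Sampling}

TESS selects its step at every iteration, and it can also move towards $-z$.
Neither ability improves the order of the best gap when $H\le d$. Let $\bar N$
be the stationary mean number of target evaluations per step.

\begin{theorem}
\label{thm:tess}
There are absolute constants $c,C,H_0>0$ such that, whenever $H_0\le H\le d$,
TESS satisfies
\[
\Gap\le\frac CH,\qquad\frac{\Gap}{\bar N}\le\frac{C}{H\log H}.
\]
For each such pair $(d,H)$, some $w$ with divergence $H$ has $\Gap\ge c/H$ and
$\Gap/\bar N\ge c/(H\log H)$.
\end{theorem}

The proof is in Appendix~\ref{app:tess}. Per evaluation, the best case of TESS
is thus worse than the best case of a tuned TGI-RWM by a factor of order
$\log H$.

\subsection{Control Variates}

A small gap need not imply a large variance once control variates are added.
Consider the latent mean $\mu=\E_{\pi_z}Z$, which is the standardized
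posterior mean when $T$ is affine. The Hermite dictionary of \cite{LTD}
represents this test function exactly, with plug-in Poisson solution
$G(z)=z/\gamma$. With their default coefficients $(1,-1)$ and proposals $Z'_t$,
the estimator averages
\begin{equation}
S_t=Z_t+\frac{\alpha_t(Z'_t-Z_t)}\gamma-\frac{Z'_t-\beta Z_t}\gamma
=-\frac{(1-\alpha_t)(Z'_t-Z_t)}{\gamma}.
\label{eq:S}
\end{equation}
Let $\sigma^2_\infty$ be the sum of its $d$ asymptotic variances. It vanishes
for an exact map.

\begin{theorem}
\label{thm:cv}
There are absolute constants $c,H_0>0$ such that, whenever $H_0\le H\le d$ and
$\gamma\in(0,1]$, TGI-RWM has either $\Gap<H^{-5/4}$ or
$\sigma^2_\infty\ge c\,dH$.
\end{theorem}

The proof, in Appendix~\ref{app:cv}, separates two regimes. For small steps,
the rejection term in \eqref{eq:S} is itself too noisy. For large steps, the
control variate removes too little of the slow component.

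\section{PRACTICAL CONSIDERATIONS}
\label{sec:practical}

\subsection{Training the Map and Choosing the Step Size}

Theorem~\ref{thm:limit} gives a necessary condition on training. A relaxation
time $\tau$ with $1\ll\tau\ll d$ requires $H\le(c_*/2+o(1))\tau$. Here $H$ is
the forward divergence, the one that maximum likelihood minimizes. A flow that
leaves a fixed divergence per coordinate has relaxation time at least linear
in $d$, whatever its architecture. Proposition~\ref{prop:accept}, multiplied
by $s^2=2\gamma-\gamma^2$, also bounds the speed measure
$(2\gamma-\gamma^2)a$ that enters the tuning objective of \cite{LTD}.

\subsection{What the Limit Does Not Cover}

The results concern large $H$, and we give no numerical value for $D_0$. They
say nothing about accurate flows. Gradients can avoid the limit: for
$w\propto e^{b\cdot z}$, the sampler TGI-MALA of \cite{LTD} accepts every
proposal and has gap $\gamma$, although $H=\|b\|^2/2$. We make no claim about
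step sizes that depend on the state or on the coordinate, and the sharp
constant is proved only for $\gamma\le1$.

\section{CONCLUSION}

For a large mismatch in high dimension, the divergence and the dimension
determine the best gap of the transformed random walk up to a factor
$1+o(1)$. A well-arranged map reduces an exponential cost to $D(d,H)/c_*$, and
no map reduces it further. For $H\le d$, the order $H$ also limits elliptical
slice sampling and, unless the chain is much slower than this, the plug-in
control variates for the latent mean.

Three questions remain open here: the sharp constant for TESS, the best gap
when the variance of $\log w$ is prescribed together with its mean, and
whether a trainable flow can approach the maps of Theorem~\ref{thm:sharp}.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
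\begin{center}{\LARGE Supplementary Materials}\end{center}

\section{PROOFS}
\label{app:proofs}

\subsection{Notation}

The letters $c,C$ denote positive constants, absolute unless they carry a
subscript. For $\beta\in(-1,1)$, let $\zeta,\xi\sim\rho$ be independent and
put $\zeta'=\beta\zeta+s\xi$. The pair $(\zeta,\zeta')$ is exchangeable. Write
$w_\wedge=\min\{w(\zeta),w(\zeta')\}$ and $A_u=\{w>u\}$, so that
$\rho(A_u)\le1/u$. Then
\begin{equation}
a=\E w_\wedge=\int_0^\infty\PP(\zeta,\zeta'\in A_u)\,du,\qquad
\chi(h)=\int_0^{e^h}\rho(A_u)\,du,
\label{eq:layers}
\end{equation}
and TGI-RWM has $\Dir(f)=\frac12\E[\{f(\zeta')-f(\zeta)\}^2w_\wedge]$.

A Metropolis chain with an atomless target satisfies $\Gap\le a$. Indeed, the
indicators of a partition into $k$ sets of equal mass have variances summing
to $1-1/k$ and Dirichlet forms summing to at most $a$.

Let $\varsigma=1$ if $\beta\ge0$ and $\varsigma=-1$ otherwise, and put
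$\tilde\xi=(\zeta-\beta\zeta')/s$. Then
$\zeta'-\varsigma\zeta=s(\xi-\varsigma\tilde\xi)/(1+|\beta|)$. By
exchangeability, for every $\epsilon>0$,
\begin{equation}
\mathcal J(\beta):=\tfrac12\E[\|\zeta'-\varsigma\zeta\|^2w_\wedge]
\le\frac{2s^2\,\E[\|\xi\|^2w_\wedge]}{(1+|\beta|)^2}
\le\frac{2s^2d}{(1+|\beta|)^2}\{(1+\epsilon)a+C_\epsilon e^{-c_\epsilon d}\}.
\label{eq:jump}
\end{equation}
In the last step, on $\{\|\xi\|^2>(1+\epsilon)d\}$ we used
$w_\wedge\le w(\zeta)$ and the independence of $\zeta$ and $\xi$.

We use three published inequalities.
\begin{enumerate}
\item[(R1)] \cite{BT} Let $K$ be bounded and nondecreasing. Among subsets
$A,A'$ of the unit sphere with given measures,
$\int_A\int_{A'}K(\omega\cdot\omega')\,d\omega'\,d\omega$ is maximized by
concentric caps.
\item[(R2)] \cite{Bor} Let $\beta\ge0$. Among sets with given
$\rho$-measures, $\PP(\zeta\in A,\zeta'\in A')$ is maximized by nested
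half-spaces.
\item[(R3)] \cite[Theorem~3.7]{LL} Let $\varphi$ be a centered isotropic
Gaussian density. Among sets of given volume,
$\int_A\int_A\varphi(z-z')\,dz'\,dz$ is maximized by a ball.
\end{enumerate}

\subsection{Concentration of the Log Weights}

The first step of the next proof is the argument of \cite{CPS}.

\begin{lemma}
\label{lem:conc}
For TGI-RWM and TESS, $\Gap>0$ implies $H<\infty$. If $\eta\in(0,1)$,
$H\ge C_\eta$ and $\Gap\ge H^{-5/4}$, then
$\chi((1-\eta)H)\le C_\eta H^{-3/2}$.
\end{lemma}

\begin{proof}
Put $Y_i=\log w(Z_i)$. Both samplers have $Y_1\ge Y_0-\mathsf e$, where
$\mathsf e=-\log U$ is standard exponential and independent of $Z_0$. Let
$\phi$ be bounded, nondecreasing and $1$-Lipschitz. Reversibility gives
\begin{equation}
\Gap\cdot\Var\,\phi(Y_0)\le\E\{\phi(Y_0)-\phi(Y_1)\}_+^2
\le\E\{\phi(Y_0)-\phi(Y_0-\mathsf e)\}^2 .
\label{eq:cps}
\end{equation}
Truncations of the identity show that $\Var\,Y_0\le2/\Gap$, so $H=\E Y_0$ is
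finite.

Let $t=\eta H/4$ and $\delta=2/(t^2\Gap)\le C_\eta H^{-3/4}$. Chebyshev's
inequality gives $\PP(Y_0<H-t)\le\delta$. Now let $\phi$ clip to
$[H-3t,H-2t]$. The right side of \eqref{eq:cps} is at most
$2\delta+\E(\mathsf e-t)_+^2=2\delta+2e^{-t}$, whereas
$\Var\,\phi(Y_0)\ge t^2(1-\delta)\PP(Y_0\le H-3t)$. Therefore
\[
\chi(H-4t)\le\PP(Y_0\le H-3t)+e^{-t}
\le\frac{\delta(\delta+e^{-t})}{1-\delta}+e^{-t}\le C_\eta H^{-3/2}.\qedhere
\]
\end{proof}

\subsection{Descent of the Rate Function}

Let $p=d-1$ and write $z=(x,y)\in\R\times\R^p$, $r=\|y\|$ and $v=r^2/p$.
Define
\[
j(v)=v-1-\log v,\qquad J(z)=\frac{x^2}2+\frac p2\,j(v).
\]
By Stirling's formula, the density of $(x,r)$ under $\rho$ is
\begin{equation}
k_p\,v^{-1/2}e^{-J},\qquad c\le k_p\le C.
\label{eq:density}
\end{equation}
Fix $\beta\in[0,1)$ and $z$ with $y\ne0$, and let $Z'$ be the proposal
\eqref{eq:pcn} from $z$. Put
\[
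\bar v=\beta^2v+s^2,\qquad q=\frac{s^2}{\bar v}\in(0,1],\qquad
\Delta=J(z)-\frac{\beta^2x^2}2-\frac p2\,j(\bar v).
\]

\begin{lemma}
\label{lem:descent}
\leavevmode
\begin{enumerate}
\item[(i)] $\Delta\ge s^2J(z)$ and $\Delta\ge q\,D(p,J(z))/2$.
\item[(ii)] $\PP\{J(Z')\ge J(z)+t\}\le C(\Delta+t)^{-2}$ for all $t\ge0$.
\item[(iii)] If $\delta>0$ and $D(p,J(z))\ge C_\delta$, then
$\PP\{J(Z')\ge J(z)\}\le(c_*+\delta)/(2\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use $\bar v-1=\beta^2(v-1)$ and $\log u\ge1-1/u$. They give
\[
\beta^2j(v)-j(\bar v)=s^2\log\bar v+\beta^2\log(\bar v/v)
\ge s^2\log\bar v+\beta^2(1-v/\bar v)=s^2j(1/\bar v).
\]
Hence $\Delta\ge s^2\{J(z)+\frac p2j(1/\bar v)\}$, which is the first claim
since $j\ge0$. The second follows on inserting
$2J(z)/p+\log\bar v\ge1-e^{-2J(z)/p}/\bar v$.

(ii) Write $\xi=(\xi_1,\xi_y)$ and $\xi_2=\xi_y\cdot y/r$. Let
$\tau=v(Z')/\bar v$. Then
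\[
p\bar v(\tau-1)=2\beta sr\xi_2+s^2(\|\xi_y\|^2-p),\qquad
j(\bar v\tau)-j(\bar v)=(\bar v-1)(\tau-1)+j(\tau).
\]
This gives the exact decomposition
\begin{equation}
J(Z')-J(z)=-\Delta+b\cdot\Xi+\mathcal R,
\label{eq:decomp}
\end{equation}
where $\mathcal R=s^2\xi_1^2/2+pj(\tau)/2$ and
\[
\Xi=\Big(\xi_1,\ \xi_2,\ \frac{\|\xi_y\|^2-p}{\sqrt{2p}}\Big),\qquad
b=\Big(\beta sx,\ \beta sr\,\frac{\bar v-1}{\bar v},\
s^2\sqrt{\frac p2}\,\frac{\bar v-1}{\bar v}\Big).
\]
By convexity,
$j(v)-j(\bar v)\ge(1-1/\bar v)(v-\bar v)\ge s^2(\bar v-1)^2/\bar v$. Thus
\begin{equation}
\|b\|^2\le s^2\{x^2+p(\bar v-1)^2/\bar v\}\le2\Delta .
\label{eq:b}
\end{equation}

The variable $p\tau$ has the law of
$\|\sqrt{p(1-q)}\,e_1+\sqrt q\,\xi_y\|^2$. So $\E\tau=1$,
$p\Var\,\tau\le4q$, and for $\lambda<1$,
\[
\frac2p\log\E e^{\lambda p\tau/2}
=\frac{\lambda(1-q)}{1-\lambda q}-\log(1-\lambda q)\le-\log(1-\lambda).
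\]
The inequality holds because the middle expression has $q$-derivative
$\lambda^2(1-q)/(1-\lambda q)^2\ge0$. Chernoff's bound on both tails of $\tau$
gives $\PP\{pj(\tau)/2\ge u\}\le2e^{-u}$. Hence $\E\mathcal R^2\le C$. Also
$\E(b\cdot\Xi)^4\le C\Delta^2$ by \eqref{eq:b}. On the event in (ii), one of
$b\cdot\Xi$ and $\mathcal R$ is at least $(\Delta+t)/2$, and Markov's
inequality proves the claim.

(iii) Suppose the claim fails along a sequence with $D(p,J(z))\to\infty$, so
that $p\to\infty$ and $J(z)\to\infty$. Failure forces $\Delta\ge c_*/2$, and
by (ii) it forces $\Delta$ to be bounded. Pass to a subsequence on which
$\Delta$ and $b$ converge, and keep these names for the limits. By (i),
$s\to0$ and $q\to0$, so $\mathcal R\to0$ in probability. The vector $\Xi$
converges in law to $\gauss(0,I_3)$. By \eqref{eq:decomp} and \eqref{eq:b},
the limiting probability is at most $\Phi(-\sqrt{\Delta/2})$. Taking
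$\ell=\sqrt{2\Delta}$ in \eqref{eq:D} bounds this by $c_*/(2\Delta)$, a
contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:accept}}
\label{app:accept}

We may assume $V<\infty$, and we rotate so that the mean $\mu$ of $\pi_z$ is a
nonnegative multiple of $e_1$. For a set $A$, let $A^*$ be obtained by
replacing its intersection with each sphere about the origin by the cap of
equal measure centered on the direction $e_1$. Write $D_h=D(d,h)$. We claim
that, for $D_h\ge C_\epsilon$ and $\rho(A)\le e^{-h}$,
\begin{equation}
\PP(\zeta,\zeta'\in A)\le\frac1{D_h}\int_{A^*}
\Big\{(2c_*\beta^2+\epsilon)\frac v{s^2}+\epsilon\Big\}\,d\rho .
\label{eq:overlap}
\end{equation}

Given their norms $R$ and $R'$, the directions of $\zeta$ and $\zeta'$ have
joint density proportional to $\exp(\beta RR'\omega\cdot\omega'/s^2)$. By (R1)
and then exchangeability,
\[
\PP(\zeta,\zeta'\in A)\le\PP(\zeta,\zeta'\in A^*)\le2\int_{A^*}e(z)\,\rho(dz),
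\qquad e(z)=\PP\{Z'\in A^*,\ J(Z')\ge J(z)\}.
\]
Fix a small $\delta>0$. We bound $e(z)$ in two cases, for $D_h\ge C_\delta$.

\paragraph{The case $J(z)\ge(1-2\delta)h$.}
Concavity and $D(p,h)\ge(p/d)D_h$ give $D(p,J(z))\ge(1-3\delta)D_h$. By
Lemma~\ref{lem:descent}(i),
\[
\frac1\Delta\le\frac{2(1+\beta^2v/s^2)}{(1-3\delta)D_h}.
\]
If $\beta^2v/s^2<1/\delta$, part (ii) of the lemma gives
$e(z)\le C_\delta D_h^{-2}$. Otherwise part (iii) gives
\[
2e(z)\le\frac{2(c_*+\delta)(1+\delta)}{1-3\delta}\cdot
\frac{\beta^2v}{s^2D_h}.
\]

\paragraph{The case $J(z)<(1-2\delta)h$.}
Let $\mathsf R$ be the set of norms of the points of
$A^*\cap\{J<(1-\delta)h\}$. By Lemma~\ref{lem:descent}(ii),
\[
e(z)\le C(\delta h)^{-2}+\PP(\|Z'\|\in\mathsf R).
\]
We show that $\mathsf R$ has small Lebesgue measure. Every point with $J<h$
satisfies
\begin{equation}
x^2\le2h,\qquad v\ge e^{-1-2h/p}.
\label{eq:lowJ}
\end{equation}
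For $R\in\mathsf R$, choose a point of $A^*\cap\{J<(1-\delta)h\}$ with norm $R$
and coordinates $(x_\circ,v_\circ)$. Replacing $x_\circ$ by $|x_\circ|$ keeps
it in this set, so we take $x_\circ\ge0$. All points of norm $R$ with
$x\in[x_\circ,(x_\circ^2+v_\circ)^{1/2}]$ lie in $A^*$. They have
$(1-1/p)v_\circ\le v\le v_\circ$, and therefore $J\le(1-\delta)h+1$. This
interval of values of $x$ has length at least
$v_\circ/\{2(x_\circ^2+v_\circ)^{1/2}\}$. The density of $(x,\|z\|)$ under
$\rho$ is \eqref{eq:density} multiplied by $R/r\ge1$. Its integral over the
interval is thus at least
\[
c\Big(\frac{v_\circ}{x_\circ^2+v_\circ}\Big)^{1/2}e^{-(1-\delta)h}
\ge c\,h^{-1/2}e^{-h/p-(1-\delta)h},
\]
by \eqref{eq:lowJ}. Since $\rho(A^*)\le e^{-h}$, integration over $R$ gives
$|\mathsf R|\le C\sqrt h\,e^{-\delta h+h/p}$.

The law of $\|Z'\|/s$ is a Poisson mixture of central chi laws, whose
densities are uniformly bounded. So
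$\PP(\|Z'\|\in\mathsf R)\le C|\mathsf R|/s$. At the starting point $z$,
\eqref{eq:lowJ} gives $1/s\le e^{1/2+h/p}\sqrt v/s$. Therefore
\[
e(z)\le C(\delta h)^{-2}+C\sqrt h\,e^{-\delta h+2h/p}(1+v/s^2)
\le C_\delta h^{-2}(1+v/s^2).
\]
As $h\ge D_h/2$, the two cases prove \eqref{eq:overlap}, on taking first
$\delta$ small and then $D_h$ large.

\paragraph{Integration over the levels.}
The measure $\pi^*=(\int_0^\infty\mathbf 1_{A_u^*}\,du)\,\rho$ is a
probability measure with the same radial law as $\pi_z$. Among subsets of a
sphere with given measure, the cap maximizes the integral of $x$. Hence
$\E_{\pi^*}x\ge\|\mu\|$ and
\[
p\,\E_{\pi^*}v=\E_{\pi_z}\|z\|^2-\E_{\pi^*}x^2\le V.
\]
In \eqref{eq:layers}, the levels $u<e^h$ contribute at most $\chi(h)$ to $a$,
and \eqref{eq:overlap} applies to all other levels. This proves the
proposition with $V/p$ in place of $V/d$. The factor $d/p$ is absorbed by
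decreasing $\epsilon$ and increasing $D_0$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

Write $D=D(d,H)\le2H$. By Lemma~\ref{lem:conc} we may assume $H<\infty$. We
may also assume $\Gap\ge H^{-5/4}$, since $DH^{-5/4}\to0$. Apply
Lemma~\ref{lem:conc} and Proposition~\ref{prop:accept} with $h=(1-\eta)H$, for
which $D(d,h)\ge(1-\eta)D$. With $\nu=V/(ds^2)$ and $\eta$ small, we obtain
for large $D$
\[
Da\le(2c_*\beta^2+\epsilon)\nu+\epsilon .
\]
If $\nu\le1/2$, then $D\,\Gap\le Da\le c_*+2\epsilon$.

If $\nu>1/2$, we use the $d$ coordinates as test functions, which gives
$V\,\Gap\le\mathcal J(\beta)$. By \eqref{eq:jump} and $D\le d$,
\[
D\,\Gap\le\frac{2(1+\epsilon)(2c_*\beta^2+3\epsilon)}{(1+\beta)^2}
+C_\epsilon de^{-c_\epsilon d}.
\]
Since $4\beta^2\le(1+\beta)^2$, this is at most $c_*+C\epsilon$ for
$\epsilon\le1$ and large $D$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
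\label{app:sharp}

The following lemma averages over a fast component of a chain.

\begin{lemma}
\label{lem:average}
Let $(t,t')$ be one step of a stationary reversible chain with gap at least
$c_0$. Let $\Gamma$ and $\kappa$ be random variables on the same space with
$0\le\kappa\le\bar\kappa$ and $|\Gamma|\le1-\kappa$. If $\E\phi(t)^2=1$, then
\[
1-\E[\phi(t)\phi(t')\Gamma]\ge\E\kappa-3\bar\kappa^{3/2}c_0^{-1/2}.
\]
\end{lemma}

\begin{proof}
The left side is at least $\Dir(|\phi|)+\E[|\phi(t)\phi(t')|\kappa]$, where
$\Dir$ is the Dirichlet form of the given chain. If
$\Dir(|\phi|)\ge\bar\kappa$ we are done. Otherwise
$\E(|\phi|-1)^2=2(1-\E|\phi|)\le2\Var|\phi|\le2\bar\kappa/c_0$. The
Cauchy--Schwarz inequality then gives
$\E\big||\phi(t)\phi(t')|-1\big|\le2(2\bar\kappa/c_0)^{1/2}$.
\end{proof}

\paragraph{The tube.}
Fix $L\ge1$ and write $\ell=\ell_*$. Limits are taken along the sequence
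$(d,h)$, and $O(\cdot)$ may depend on $L$. Put
\[
\sigma=e^{-h/p},\qquad \tilde D=D(p,h)\sim D(d,h),\qquad
x_0=\tilde D^{1/2},\qquad r_0=\sigma\sqrt p .
\]
Regard $J$ as a function of $(x,r)$. At $(x_0,r_0)$ it equals $h$, and its
gradient $(x_0,-x_0^2/r_0)$ has norm $g=\tilde D^{1/2}/\sigma$. Let $\mathsf O$
be the rotation of the plane that takes this gradient to $ge_1$. Define
\[
t(z)=g\,\mathsf O\,(x-x_0,\ r-r_0),\qquad B=\{z:t(z)\in[0,L]^2\},\qquad
s=\ell/g .
\]
We first study the target $\rho(\cdot\,|B)$. Since
$gr_0=(p\tilde D)^{1/2}\to\infty$, we have $r/r_0\to1$ uniformly on $B$. The
Hessian of $J$ is $O(\sigma^{-2})=O(g^2/\tilde D)$ there, so $J=h+t_1+o(1)$
uniformly. By \eqref{eq:density}, the density of $t$ converges uniformly to a
multiple of $e^{-t_1}$ on $[0,L]^2$, and the divergence is
\begin{equation}
-\log\rho(B)=h+h/p+\log\tilde D+O(1).
\label{eq:KLtube}
\end{equation}
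This is $(1+o(1))h$ and eventually exceeds $h$.

\paragraph{Motion across the tube.}
The kernel commutes with rotations of $y$, so $t(Z_i)$ is a reversible Markov
chain. Let $W=\|\xi_y\|^2-\xi_2^2$, a chi-square variable with $p-1$ degrees
of freedom. The proposal has
\[
x'=\beta x+s\xi_1,\qquad r'=\{(\beta r+s\xi_2)^2+s^2W\}^{1/2}.
\]
Let $z\in B$, and let $\xi_1$, $\xi_2$ and $(W-p)/\sqrt p$ range over a
bounded set. Uniformly, $s^2W/r^2\to0$ and $r'/r\to1$. Writing
$r'-r=(r'^2-r^2)/(r'+r)$, we get
\[
g(x'-x)=\ell\xi_1-\frac{\ell^2x_0}{2g}+o(1),\qquad
g(r'-r)=\ell\xi_2-\frac{\ell^2(r_0-p/r_0)}{2g}+o(1),
\]
and also $g\,\partial r'/\partial\xi_2\to\ell$. The proposed value of $t$ is
thus $t+\ell\,\mathsf O(\xi_1,\xi_2)-\ell^2e_1/2+o(1)$.

Condition on $W$ with $|W-p|\le\sqrt p$, and change variables from
$(\xi_1,\xi_2)$ to $(x',r')$. This shows that the proposal density of $t$ is
at least $c_L$ on $[0,L]^2$, from every starting point in the square. Such
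proposals are accepted, so the chain $t(Z_i)$ has gap at least some $c_L>0$.
The acceptance rate converges to
\[
a_L=\PP\{t+\ell\xi^{(2)}-\ell^2e_1/2\in[0,L]^2\},
\]
where $t$ has density proportional to $e^{-t_1}$ on the square and
$\xi^{(2)}\sim\gauss(0,I_2)$ is independent of it. As $L\to\infty$,
\[
a_L\to\PP(\mathsf e+\ell\xi_1>\ell^2/2)=2\Phi(-\ell/2).
\]

\paragraph{Motion along the tube.}
Expand a function on $B$ as $\sum_Y\phi_Y(t)Y(y/r)$, over an orthonormal basis
of spherical harmonics on $S^{p-1}$. Let $(t,t')$ be the values of $t$ before
and after a stationary step, and let $\psi$ be the angle between the two
values of $y$. Given $(t,t',\psi)$, the law of the two directions is rotation
invariant. By the Funk--Hecke formula \cite{AH}, the Dirichlet form has no
cross terms between different $Y$. A term of degree $k$ with $\E\phi^2=1$
contributes $1-\E[\phi(t)\phi(t')P_k(\cos\psi)]$, where $P_k$ is the
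Gegenbauer polynomial with $P_k(1)=1$.

Laplace's formula \cite{AH} states that
$P_k(\cos\psi)=\E(\cos\psi+i\omega_1\sin\psi)^k$, with $\omega$ uniform on
$S^{p-2}$. For every $k\ge1$ it gives
\[
|P_k(\cos\psi)|\le\E(\cos^2\psi+\omega_1^2\sin^2\psi)^{1/2}
\le1-\frac{p-2}{2(p-1)}\sin^2\psi .
\]
Apply Lemma~\ref{lem:average} with $\bar\kappa=\ell^2/\tilde D$ and
$\kappa=\min\{\bar\kappa,\frac{p-2}{2(p-1)}\sin^2\psi\}$. On acceptance
$\sin^2\psi=s^2W/r'^2$, and $\tilde Ds^2W/r'^2\to\ell^2$ in probability. So
$\tilde D\,\E\kappa\to\ell^2a_L/2$. The terms of degree zero have gap at least
$c_L$. The gap $\Gap_B$ of the chain on $B$ therefore satisfies
\begin{equation}
\liminf\tilde D\,\Gap_B\ge\ell^2a_L/2 .
\label{eq:gapB}
\end{equation}

\paragraph{Positive weights.}
Let $\varrho$ be the distance, in the $(x,r)$-plane, to the square that
defines $B$. We claim that, far enough along the sequence and from every $z$,
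\begin{equation}
\PP\{\varrho(Z')\le(\varrho(z)-1/g)_+\}\ge c'_L>0 .
\label{eq:funnel}
\end{equation}
The map $\mathsf M(x,r)=(\beta x,(\beta^2r^2+s^2p)^{1/2})$ is $1$-Lipschitz
and moves the points of the square by $O(1/g)$. Hence
$\varrho(\mathsf M(x,r))\le\varrho(z)+O(1/g)$. The planar set
$\{\varrho\le(\varrho(z)-1/g)_+\}$ is a union of translates of the square. It
thus contains a disc of radius $1/(2g)$ within distance $O(1/g)$ of
$\mathsf M(x,r)$. In the notation of Lemma~\ref{lem:descent},
\[
\frac{(x',r')-\mathsf M(x,r)}s
=\Big(\xi_1,\ \frac{2\{\sqrt{1-q}\,\Xi_2+\sqrt{q/2}\,\Xi_3\}}{1+\sqrt\tau}\Big),
\qquad\Var\,\tau\le\frac4p .
\]
Uniformly in $z$, this vector is asymptotically Gaussian with independent
coordinates of variances $1$ and $1-q/2\ge1/2$. Since $s=\ell/g$, this proves
\eqref{eq:funnel}.

Now fix $(d,h)$, take the unnormalized weight $w=e^{-\lambda\varrho}$, and let
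$\lambda\to\infty$. Let $f\in L^2(w\rho)$ satisfy $\int_Bf\,d\rho=0$, and put
\[
I_0=\int_Bf^2d\rho,\qquad I_1=\int_{B^c}f^2w\,d\rho,\qquad
\mathcal D=\tfrac12\E[\{f(\zeta)-f(\zeta')\}^2w_\wedge].
\]
Then $I_0\le\mathcal D/\Gap_B$. Let $\Omega$ be the event that $\zeta\notin B$
and $\varrho(\zeta')\le(\varrho(\zeta)-1/g)_+$. On $\Omega$ we have
$w_\wedge=w(\zeta)$, so \eqref{eq:funnel} gives
\[
c'_LI_1\le\E[f(\zeta)^2w(\zeta);\Omega]
\le4\mathcal D+2\E[f(\zeta')^2w(\zeta);\Omega]
\le4\mathcal D+2e^{-\lambda/g}I_1+2\epsilon_\lambda I_0 .
\]
The last two terms correspond to $\zeta'\notin B$ and $\zeta'\in B$, with
$\epsilon_\lambda=s^{-d}\int_{B^c}e^{-\lambda\varrho}dz\to0$. The unnormalized
variance of $f$ is at most $I_0+I_1$, so
\[
\liminf_{\lambda\to\infty}\Gap\ge(1/\Gap_B+4/c'_L)^{-1}.
\]
By dominated convergence, the divergence and the acceptance rate tend to those
of the chain on $B$. Finally, mollify the Lipschitz function $\log w$. This
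changes it by an arbitrarily small amount in the supremum norm, so it changes
the gap, the divergence and the acceptance rate arbitrarily little.

\paragraph{The map.}
Let $L\to\infty$ slowly along the sequence. By \eqref{eq:KLtube} and
\eqref{eq:gapB}, we obtain smooth, positive, bounded weights with the stated
divergence and acceptance rate, and with $\Gap\ge(c_*-o(1))/D(d,h)$.
Theorem~\ref{thm:limit} gives the matching upper bound. By the theorem of
Greene and Shiohama \cite{GS}, any two smooth positive probability densities
on $\R^d$ are related by a diffeomorphism. We take for $T$ one that sends the
normalized measure $w\rho$ to $\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:rwm}}
\label{app:rwm}

After an affine change of variables, $\Sigma=s^2I$. Let $f$ be the target
density and assume $\Gap>0$. Truncated coordinates have Dirichlet forms at
most $s^2/2$, so the total variance $V$ is finite. Center $f$, and replace
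each of its level sets by the centered ball of equal volume. The resulting
density $f^*$ has second moment at most $V$. By (R3) and the symmetry of the
proposal,
\[
a\le2\PP(\|Z+s\xi\|\le\|Z\|),\qquad Z\sim f^*.
\]
Given $\|Z\|=R$, the probability on the right is
\[
\PP(2R\xi_1\ge s\|\xi\|^2)
\le\Phi\Big(-\frac{(1-\epsilon)sd}{2R}\Big)+e^{-c_\epsilon d}
\le\frac{c_*R^2}{(1-\epsilon)^2s^2d^2}+e^{-c_\epsilon d}.
\]
With $\nu=V/(ds^2)$, this gives $da\le2c_*\nu/(1-\epsilon)^2+o(1)$. If
$\nu\le1/2$, we use $\Gap\le a$. Otherwise the coordinate functions give
$\Gap\le\{(1+\epsilon)a+C_\epsilon e^{-c_\epsilon d}\}/(2\nu)$. In both cases
$d\,\Gap\le c_*+C\epsilon+o(1)$ for $\epsilon\le1/2$.

For the lower bound, take the uniform law on $\{1-L/d\le\|z\|\le1\}$ and
$s=\ell/d$, with $\ell=\ell_*$. The density of $t=d(1-\|z\|)$ converges
uniformly to a multiple of $e^{-t}$ on $[0,L]$. Let $\xi_1$ be the radial
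component of $\xi$ and $W=\|\xi\|^2-\xi_1^2$, so that
$\|z'\|^2=(\|z\|+s\xi_1)^2+s^2W$. For bounded $\xi_1$ and $(W-d)/\sqrt d$, the
proposed value of $t$ is $t-\ell\xi_1-\ell^2/2+o(1)$, and its derivative in
$\xi_1$ tends to $-\ell$. As in Appendix~\ref{app:sharp}, the chain $t(Z_i)$
has gap at least $c_L$, and the limiting acceptance rate tends to
$2\Phi(-\ell/2)$ as $L\to\infty$. The angle between $z$ and $z'$ satisfies
$d\sin^2\psi\to\ell^2$ in probability. The argument for \eqref{eq:gapB}, with
harmonics on $S^{d-1}$, gives $\liminf d\,\Gap\ge c_*-\epsilon$ for large $L$.
\qed

\subsection{Proof of Theorem~\ref{thm:tess}}
\label{app:tess}

The next lemma serves for both remaining theorems. In it, $a=a(\beta)$ is
defined by \eqref{eq:layers}.

\begin{lemma}
\label{lem:crude}
Suppose that $H_0\le H\le d$ and that TGI-RWM or TESS has $\Gap\ge H^{-5/4}$.
Put $\chi=\chi(H/2)$. Then $\chi\le CH^{-3/2}$ and, for all $\beta\in(-1,1)$,
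\[
a\le\chi+2(1-\chi)\Phi(-s\sqrt H/4),\qquad
\mathcal J(\beta)\le Cds^2\big(e^{-s^2H/32}+H^{-3/2}\big).
\]
Moreover, $V\ge V_+:=\sum_i\Var_{\pi_z}|z_i|\ge cd$.
\end{lemma}

\begin{proof}
The bound on $\chi$ is Lemma~\ref{lem:conc}. A set with
$0<\rho(A)\le e^{-H/2}$ has measure $\Phi(-m)$ for some $m\ge\sqrt H/2$. Let
$x,x'$ be standard normal with correlation $|\beta|$. Apply (R2) to $A$ and
$\varsigma A$, and then use exchangeability:
\[
\PP(\zeta,\zeta'\in A)\le\PP(x,x'>m)\le2\PP(x>m,\ x'\ge x)
\le2\rho(A)\,\Phi\Big(-\frac{ms}{1+|\beta|}\Big).
\]
With \eqref{eq:layers} this bounds $a$. The bound on $\mathcal J$ follows from
\eqref{eq:jump} and $d\ge H$.

Under $\rho$, the vector $(|z_1|,\dots,|z_d|)$ has density at most one. By
data processing, its differential entropy under $\pi_z$ is therefore at least
$-H\ge-d$. This entropy is at most $\frac d2\log(CV_+/d)$, so $V_+\ge cd$.
\end{proof}

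\paragraph{The tested angles.}
Take independent uniform variables on $(0,2\pi)$. Those that set a new minimum
or a new maximum have the law of the successive angles of TESS, continued
without stopping. They are independent of $(Z_0,\xi,U)$, and their intensity
is at most
\begin{equation}
\frac1\vartheta+\frac1{2\pi-\vartheta}\le\frac2{|\sin\vartheta|}.
\label{eq:intensity}
\end{equation}

\paragraph{Upper bounds.}
Since $\bar N\ge1$, we may assume $\Gap\ge H^{-5/4}$. The map
$z\mapsto(|z_i|)_i$ is even and $1$-Lipschitz. Bound its squared jump by the
sum over all record angles that fall in the slice. By Lemma~\ref{lem:crude},
\[
cd\,\Gap\le\sum_i\Dir(|z_i|)
\le\int_0^{2\pi}\frac{2\mathcal J(\cos\vartheta)}{|\sin\vartheta|}\,d\vartheta
\le\frac{Cd}H .
\]
A uniform angle falls in the slice with probability
$\frac1{2\pi}\int_0^{2\pi}a(\cos\vartheta)\,d\vartheta\le CH^{-1/2}$. Let
$k=\lfloor H^{1/8}\rfloor$. The first $k$ uniform variables contain at least
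$\log k$ records on average. All of these are tested unless one of the $k$
variables falls in the slice. So
$\bar N\ge\log k-Ck^2H^{-1/2}\ge c\log H$.

\paragraph{Attainment.}
Let $\pi_z$ be $\rho$ conditioned on the slab $\{m<x<m+1/m\}$, where
$m\sim\sqrt{2H}$ is chosen so that the slab has measure $e^{-H}$. The first
coordinate is then a reversible Markov chain. Represent angles in $[-\pi,\pi]$.

If $|\xi_1|\le2$, an angle in the slice satisfies
$m(1-\cos\vartheta)<1/m+2|\vartheta|$, and hence $|\vartheta|\le11/m$. The
first record angle in this arc is uniform on it. With probability $1/22$ it
lies in $[1/m,2/m]$. For such an angle and large $m$, the point
$x\cos\vartheta+\xi_1\sin\vartheta$ covers $(m,m+1/m)$ as $\xi_1$ ranges over
$[-2,2]$, with density at least $cm$. So the first coordinate has gap at least
$c$, and the accepted angle lies in $[1/m,2/m]$ with probability at least $c$.

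Expand in Hermite polynomials of $y$. The accepted angle and the first
coordinates are independent of $(y,\xi_y)$. Hence there are no cross terms,
and a normalized term of degree $k\ge1$ has Dirichlet form
$1-\E[\phi(x)\phi(x')\cos^k\vartheta]$. Lemma~\ref{lem:average} with
$\kappa=\min\{1-|\cos\vartheta|,m^{-2}\}$ gives $\Gap\ge c/m^2$.

Finally, let $\delta$ be the distance from $x$ to the boundary of the slab.
The slice contains all angles with
$|\vartheta|\le\vartheta_*=\delta/(2+2|\xi_1|)$. By \eqref{eq:intensity},
$\bar N\le1+2\E\log(2\pi/\vartheta_*)\le C\log m$, since the density of $x$ is
at most $Cm$. \qed

\subsection{Proof of Theorem~\ref{thm:cv}}
\label{app:cv}

Assume $\Gap\ge H^{-5/4}$, so that Lemma~\ref{lem:crude} applies. Note that
$\gamma\le s^2\le2\gamma$. Let $P$ be the kernel of the chain. Since the gap
is positive, there is a square-integrable $\R^d$-valued $\hat G$ with
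$(I-P)\hat G(Z_0)=\E[S_0|Z_0]-\mu$. The variables
\[
M_t=S_t-\mu+\hat G(Z_{t+1})-\hat G(Z_t)
\]
are stationary martingale differences, so $\sigma^2_\infty=\E\|M_0\|^2$.

\paragraph{Large steps.}
Write $\mathcal J=\mathcal J(\beta)=\frac12\E\|Z_1-Z_0\|^2$. From
\eqref{eq:S}, $\E[S_0|Z_0]=Z_0+\E[Z_1-Z_0|Z_0]/\gamma$. Thus
\[
\E[(S_0-\mu)\cdot Z_0]=V-\mathcal J/\gamma,\qquad
\E[S_0\cdot(Z_1-Z_0)]\ge-2\mathcal J/\gamma .
\]
By reversibility,
$\E[\{\hat G(Z_1)-\hat G(Z_0)\}\cdot(Z_1-Z_0)]=2\E[(S_0-\mu)\cdot Z_0]$. Hence
\[
\E[M_0\cdot(Z_1-Z_0)]\ge2V-4\mathcal J/\gamma .
\]
By Lemma~\ref{lem:crude}, there is an absolute $C_0$ such that
$4\mathcal J/\gamma\le V$ whenever $\gamma H\ge C_0$ and $H$ is large. The
same lemma gives $\mathcal J\le Cd/H$ and $V\ge cd$. The Cauchy--Schwarz
inequality now yields $\sigma^2_\infty\ge V^2/(2\mathcal J)\ge cdH$.

\paragraph{Small steps.}
Let $\Pi$ be the projection onto the orthogonal complement of $\mu$. On
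rejection, $\Pi M_0=\Pi S_0$. On acceptance, $M_0$ and $S_0$ are functions $M$
and $S$ of the pair $(Z_0,Z_1)$, whose law on this event is symmetric. They
satisfy
\[
\Pi M(z,z')+\Pi M(z',z)=\Pi S(z,z')+\Pi S(z',z).
\]
One term on the right vanishes, because one of the two moves has $\alpha=1$.
Squaring and averaging gives
$\E[\|\Pi M_0\|^2;\text{accept}]\ge\frac12\E[\|\Pi S_0\|^2;\text{accept}]$.
Therefore $\sigma^2_\infty\ge\frac12\E\|\Pi S_0\|^2$.

Let $\xi_\perp$ be the projection of $\xi$ onto a subspace of dimension $d-2$
orthogonal to $Z_0$ and $\mu$. Then $\E\|\xi_\perp\|^{-2}=1/(d-4)$. By
\eqref{eq:S} and the Cauchy--Schwarz inequality,
\[
\sigma^2_\infty\ge\frac{s^2}{2\gamma^2}\E[(1-\alpha_0)^2\|\xi_\perp\|^2]
\ge\frac{(d-4)(1-a)^2}{2\gamma}.
\]
When $\gamma H\le C_0$, Lemma~\ref{lem:crude} gives
$1-a\ge(1-\chi)\{1-2\Phi(-s\sqrt H/4)\}\ge c\sqrt{\gamma H}$. Hence
$\sigma^2_\infty\ge cdH$ in this case too. \qed

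\end{document}
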